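# PCA after debiased imputation: Missing data is added Gaussian noise, for any bounded data matrix and any stable imputer

Claude

*Autonomous unpublished manuscript*

## Abstract

What does imputation do to principal components? For one signal direction in white noise, Ipsen and Hansen (2019) argued that randomly missing entries lower the signal-to-noise ratio and leave the sample size intact. We prove a form of this principle that needs no model for the data and allows the imputer to be learned from the same data.

Take any matrix with bounded entries, and observe its entries independently with known probabilities that are not too small. Predict each entry from the other observed entries by any method that meets a first- and second-order stability condition, and debias by inverse probability weighting. Asymptotically, the resulting matrix has the same spectrum, the same outliers and the same overlaps of isolated principal components as the complete matrix plus independent Gaussian noise. The noise variance on an entry is its odds of being missing times its mean squared prediction error. The covariance between two entries is determined by their influence on each other's predictions.

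Every bounded Lipschitz imputer becomes stable when averaged over a vanishing jitter. For symmetric, concentrated random data and stable, equivariant Lipschitz imputers, the equivalent noise is white. This gives the exact phase transition for such imputers in the spiked model.

## 1 Introduction

Principal component analysis (PCA) is often the first method applied to a table of $N$ samples and $D$ variables. Its behaviour on large complete tables is well understood. Suppose that the samples are Gaussian with covariance $\sigma^2(I+Saa^\top)$, where $\|a\|=1$, and that $N/D\to\alpha$. The squared cosine $R^2$ between $a$ and the first principal direction converges to

$$
\mathcal R(\alpha,S)=\begin{cases}0, & \alpha S^2\le 1,\\[2pt] \dfrac{\alpha S^2-1}{\alpha S^2+S}, & \alpha S^2>1\end{cases}\tag{1}
$$

(Biehl and Mietzner, 1993; Paul, 2007; Benaych-Georges and Nadakuditi, 2012). Learning therefore begins at a phase transition.

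Ipsen and Hansen (2019) asked how this curve changes when each entry is missing with probability $m$. Their replica calculation, in which missing entries count as zeros, gives

$$
R^2\to\mathcal R\big(\alpha,(1-m)S\big).\tag{2}
$$

Thus the incomplete table behaves like a complete table of the same size with more noise in it.

Two things separate Eq. (2) from practice. First, real tables are not a spike in white noise. Ipsen and Hansen found good agreement on face images, but clear deviations on handwritten digits and on recipes. Second, analysts usually predict the missing entries from the rest of the table, and the choice of method affects the components (Dray and Josse, 2015). Each prediction then depends on the whole pattern of missingness, so the errors are neither independent nor local.

We address both points. For an arbitrary bounded table and an arbitrary stable imputer, we show that PCA after debiasing behaves as PCA of the complete table with Gaussian noise added, and we identify the noise.

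## 2 Learning from imputed data

Let $X$ be the complete $N\times D$ matrix, with entries indexed by $e=(i,j)$. The indicators $M_e$ of being observed are independent, with $\mathbb P(M_e=1)=p_e=1-m_e$. An *imputer* produces, for every $e$, a prediction $\hat X_e$ from the observed entries other than $e$ and their positions. Leave-one-out prediction and cross-fitting over fixed folds are both of this form. We study PCA of

$$
W_e=\hat X_e+\frac{M_e}{p_e}\,(X_e-\hat X_e).\tag{3}
$$

Missing entries are filled in, and observed entries are corrected so that $\mathbb EW=X$. This is augmented inverse probability weighting (Robins et al., 1994; Chernozhukov et al., 2018). For $\hat X=0$ and constant $p_e$, it is zero filling up to a scale factor.

Zero filling in spiked models has been analysed rigorously by Nadakuditi (2014), Dobriban et al. (2020) and Cheng et al. (2026). Gjølbye et al. (2026) treat two-view data. Iterative and debiased low-rank methods have been analysed for a strong low-rank signal, where the fitted values are consistent (Chen et al., 2019; Xia and Yuan, 2021; Zhu et al., 2022). We do not assume consistency. The imputer may have of order $ND$ degrees of freedom, and each prediction may fluctuate at order one.

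The closest result is the universality theorem of Brailovskaya and van Handel (2024) for sums of independent random matrices. It covers Eq. (3) when $\hat X$ does not depend on the mask. Results for correlated matrices such as Erdős et al. (2019) assume bounds on joint cumulants of all orders, which we do not have. For a scalar treatment effect in high dimension, Jiang et al. (2022) found that cross-fitting leaves a covariance that does not vanish. A matrix counterpart appears in Eq. (4) below.

## 3 Extending the analysis to arbitrary data and learned imputers

In this section $X$ is deterministic and $n=N+D$. For a function $F$ of the mask, let $\nabla_eF$ be its value at $M_e=1$ minus its value at $M_e=0$. Define the prediction errors and the influence matrix by

$$
r_e=X_e-\hat X_e,\qquad B_{ef}=\nabla_f\,r_e .
$$

Note that $B_{ee}=0$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

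**Definition.** The imputer is *$L$-stable* if, for every mask,

- **(S0)** $|\hat X_e|\le L$ for all $e$;
- **(S1)** $\|B\|\le L$;
- **(S2)** $\sum_g\big(\sum_{e,f}A_{ef}\nabla_gB_{ef}\big)^2\le L^2\|A\|_F^2$ for every array $A$.

Conditions (S1) and (S2) bound the sensitivity to the mask of the predictions and of their influences. Neither asks the influences to be small, and neither asks the predictions to be accurate.

Let $G$ be a centred Gaussian $N\times D$ matrix, independent of the mask, whose entries have covariance

$$
\Gamma_{ee}=\frac{m_e}{1-m_e}\,\mathbb E\,r_e^2,\qquad
\Gamma_{ef}=m_em_f\,\mathbb E\,[B_{ef}B_{fe}]\quad(e\ne f).\tag{4}
$$

This is the covariance of $W-X$. To treat singular values and vectors together, put

$$
\tilde Z=\frac1{\sqrt n}\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}.
$$

An event has *overwhelming probability* if, for every $K$, it has probability at least $1-n^{-K}$ once $n\ge n_0(K)$.

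**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $1\le L\le n^c$. Suppose that $|X_e|\le L$ and $p_e\ge1/L$ for all $e$, and that the imputer is $L$-stable. Put $H=\tilde W$ and $H'=\tilde X+\tilde G$. Each of the following holds with overwhelming probability.*

*(i) The spectra of $H$ and $H'$ are within Hausdorff distance $n^{-c}$. For every $x$ at distance more than $n^{-c}$ from the spectrum of $H'$, the two matrices have the same number of eigenvalues above $x$.*

*(ii) For any fixed unit vectors $u,v$, and any fixed $n^c$-Lipschitz function $\varphi:\mathbb R\to[-1,1]$ supported in an interval of length one,*

$$
\big|u^\top\varphi(H)v-u^\top\varphi(H')v\big|\le n^{-c}.
$$

No assumption is made on the rank, singular values or singular vectors of $X$. Part (i) says that imputation creates no outlier that the Gaussian noise would not create, and destroys none. Part (ii) gives the learning curves. Write $s_k$ and $v_k$ for the $k$th singular value and right singular vector.

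**Corollary 2.** *In the setting of Theorem 1, let $x_k=\mathbb E\,s_k(X+G)/\sqrt n$, with $x_0=\infty$ and $x_k=0$ for $k>\min(N,D)$. Suppose that $x_k$ is at least $10n^{-c}$ away from both $x_{k-1}$ and $x_{k+1}$. Then for every fixed unit vector $a$, with overwhelming probability,*

$$
\big|(a^\top v_k(W))^2-(a^\top v_k(X+G))^2\big|\le2n^{-c}.
$$

The matrix $X+G$ retains all $N$ samples and all $D$ variables. Since $\|\Gamma\|\le5L^3$, it falls within the deterministic description of Gaussian matrices by Bandeira et al. (2023, 2024). All proofs are in Appendix A.

## 4 Stable imputers and relevance for real world data

Stability can be arranged for any bounded Lipschitz method. Let $[x]_b$ denote clipping to $[-b,b]$. Encode entry $e$ by the pair of a value and a weight,

$$
y_e=M_e\,([X_e]_b,1)\in\mathbb R^2 .
$$

Let $\Psi$ map arrays of such pairs to matrices with entries in $[-b,b]$. Let $y^{(e)}$ be $y$ with the pair at $e$ set to zero. Let $\zeta$ have independent Laplace coordinates with density proportional to $\exp(-|x|/\varepsilon)$, and set

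$$
\hat X_e=\mathbb E_\zeta\,\Psi_e\big(y^{(e)}+\zeta\big).\tag{5}
$$

**Proposition 3.** *Let $b,\ell\ge1$ and $0<\varepsilon\le1$. Suppose that $\Psi$ is $\ell$-Lipschitz in the Euclidean norms. Then for every $X$, the imputer (5) is $L$-stable with $L=\ell\exp(Cb/\varepsilon)$, where $C$ is absolute. For every mask, the map $X\mapsto\hat X$ is $L$-Lipschitz. On the missing entries, $\hat X$ differs from $\Psi(y)$ by at most $2\varepsilon\ell\sqrt{ND}$ in Frobenius norm.*

For fixed $b$ and $\ell$, the choice $\varepsilon=(\log n)^{-1/2}$ gives $L=n^{o(1)}$ and a vanishing root mean square change in the imputed values. For related uses of averaging to obtain stability, see Soloff et al. (2024).

Two broad families qualify. Write $(x_e,w_e)$ for the input pair and $\bar w_e$ for $w_e$ clipped to $[0,1]$.

**Convex imputers.** Let $\Psi$ be the clipped minimiser of

$$
\sum_e\bar w_e\,\mathrm{Huber}_b(x_e-Z_e)+\mathrm{Pen}(Z),
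$$

where the penalty is $\mu$-strongly convex. Changing the input moves the gradient of the loss by at most $\|\Delta x\|_F+b\|\Delta w\|_F$, so $\Psi$ is $2b/\mu$-Lipschitz. This includes nuclear norm completion (Mazumder et al., 2010) with Huber loss and a ridge term, whatever the rank of the solution. With a ridge term it also includes total variation inpainting and graph smoothing.

**Iterative PCA.** Take a fixed number of steps, starting from zero, of

$$
Z\leftarrow\big[\mathrm{shrink}\big(\bar w\circ[x]_b+(1-\bar w)\circ Z\big)\big]_b ,
$$

in the manner of Josse and Husson (2012). Here a fixed Lipschitz function vanishing at zero is applied to the singular values. Such maps are Lipschitz in Frobenius norm (Andersson et al., 2016), and no convexity is needed.

Theorem 1 also indicates why one number $S$ need not describe a real table. Under zero filling, the noise variance in Eq. (4) is $X_e^2\,m/(1-m)$. Blank pixels receive no noise, while the nonzero entries of a binary recipe table receive all of it. The equivalent noise is Gaussian, but it can be far from white.

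## 5 Results

We now give conditions under which the noise is white. Call the imputer *equivariant* if it commutes with permutations and sign changes of the rows and of the columns. The imputer (5) is equivariant when $\Psi$ is. This holds for nuclear norm completion and for iterative PCA.

**Theorem 4.** *Let $1\le L\le n^{c/2}$ and $p_e=1-m\ge1/L$. Let $X$ be random and independent of the mask. Assume the following.*

- *The law of $X$ is invariant under permutations and sign changes of rows and of columns.*
- *The Poincaré inequality $\operatorname{Var}F(X)\le L^2\,\mathbb E\|\operatorname{grad}F(X)\|_F^2$ holds for all smooth $F$.*
- *The imputer is equivariant, $L$-stable for every $X$, and $L$-Lipschitz in $X$ for every mask.*

*Then (i) and (ii) of Theorem 1 hold when $G$ is independent of $(X,M)$ and has i.i.d. $\mathcal N(0,\tau^2)$ entries, where*

$$
\tau^2=\frac{m}{1-m}\,\mathcal E,\qquad \mathcal E=\mathbb E\,(X_{11}-\hat X_{11})^2 .\tag{6}
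$$

*The vectors $u,v$ may be any that are independent of $(M,G)$.*

The imputer enters only through $\mathcal E$. The mean squared prediction error over the observed entries is an unbiased estimate of this number.

**Gaussian samples with any spectrum.** Let $N/D\to\alpha\in(0,\infty)$. Suppose that the samples have covariance $\Sigma$, with uniformly random eigenvectors and arbitrary bounded eigenvalues. We check in the appendix that the conclusion of Theorem 4 holds for such data. PCA of $W$ then behaves as PCA of $N$ complete samples with covariance $\Sigma+\tau^2I$.

**One signal direction.** In the spiked model the curve is explicit.

**Corollary 5.** *Let $N/D\to\alpha\in(0,\infty)$ and fix $m<1$. Let the samples be Gaussian with covariance $\sigma^2(I+Saa^\top)$, where $a$ is uniform on the sphere. Let the imputer be as in Theorem 4, with $L=n^{o(1)}$ and $\mathcal E\to\mathcal E_\infty<\infty$. Then, in probability,*

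$$
(a^\top v_1(W))^2\to\mathcal R(\alpha,S_{\rm eff}),\qquad
S_{\rm eff}=\frac{S}{1+\dfrac{m}{1-m}\,\dfrac{\mathcal E_\infty}{\sigma^2}} .\tag{7}
$$

Zero filling has $\mathcal E_\infty=\sigma^2$, which recovers Eq. (2). The noise in an entry cannot be predicted from other entries, so always $\mathcal E_\infty\ge\sigma^2$. In white noise, Eq. (2) is therefore the best curve in this class, and Eq. (7) gives the exact cost of overfitting. For general $\Sigma$, an imputer lowers the added noise precisely when it predicts better than zero does.

**Twin samples.** The off-diagonal terms of Eq. (4) cannot be dropped in general. Suppose that the rows of $X$ come in identical pairs and that $m_e=m$. Predict $e$ by its twin $e'$ when the twin is observed, and by zero otherwise. Then

$$
\Gamma_{ee}=\frac{m^2X_e^2}{1-m},\qquad \Gamma_{ee'}=m^2X_e^2 .
$$

The sum and the difference of twin rows receive noise variances in the ratio $(2-m):m$.

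**An unstable imputer.** Small errors are no substitute for stability. Take $X=0$, $N=D=2k$ and $p_e=1/2$, and put $\xi_e=2M_e-1$. For $i,j\le k$ let

$$
r_{ij}=k^{-1/2}\prod_{j'\le k,\ j'\ne j}\xi_{ij'}\ \prod_{i'>k}\xi_{i'j},
$$

and let all other errors be zero. Then $W$ has rank one and $\|W\|=\sqrt k$. Its entries are uncorrelated with variance at most $1/k$, so $\|G\|=O(1)$ with high probability. Part (i) of Theorem 1 fails.

## 6 Discussion

The principle that missing data acts as noise does not depend on the spiked model. It holds for every bounded table, and it survives the dependence created by learning a stable imputer from that same table. The price of a missing entry is set by the odds of missingness and by the error of predicting it.

The results have limits. They concern the debiased matrix (3), with independent missingness at known rates. They do not cover filling in without the correction, or the maximum likelihood fit of probabilistic PCA. For general Lipschitz methods, we have verified stability only after the averaging in Eq. (5). The exponent $c$ is small and has not been optimised, and we report no experiments.

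## Appendix A: Gaussian equivalence in the limit of large data

We interpolate between $W$ and $X+G$. The use of resolvent moments and the trace inequality of Lemma 6 follow Brailovskaya and van Handel (2024). Summation by parts for Bernoulli variables, and the covariance identity behind Eq. (4), are standard (Privault, 2008; Nourdin et al., 2010). The main steps here are Lemmas 7 and 9. Summing by parts twice produces a kernel with summable rows, and the action of this kernel concentrates in operator norm.

Constants $C$ may change from line to line. They may depend on $c$, except when they occur in an exponent. Every loss has the form $n^{Cc}$, so a sufficiently small $c$ works throughout. We take $n$ large.

### A.1 Preliminaries

Put

$$
\Lambda=5L^3,\qquad \xi_e=M_e/p_e-1,\qquad \sigma_e=1-2M_e .
$$

Flipping $M_e$ changes a function $F$ to $F+\sigma_e\nabla_eF$. We have

$$
\mathbb E[\xi_eF]=m_e\,\mathbb E[\nabla_eF].\tag{8}
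$$

Let $E_e$ be the image under $Z\mapsto\tilde Z$ of the matrix with a single one at $e$. Regard $e$ as a pair of indices in $\{1,\dots,n\}$, so that each index lies in at most $n$ entries. The noise and its differences are

$$
Y=\tilde W-\tilde X=\sum_e\xi_er_eE_e,\qquad
\delta_e=\nabla_eY=\frac{r_e}{p_e}E_e+\sum_f\xi_fB_{fe}E_f .
$$

Define the symmetric kernel

$$
\kappa_{ee}=\frac{m_e}{p_e}r_e^2,\qquad \kappa_{ef}=m_em_fB_{ef}B_{fe}\quad(e\ne f).
$$

Then $\Gamma=\mathbb E\kappa$. Two applications of Eq. (8) show that $\Gamma$ is the covariance of $(\xi_er_e)_e$. By (S1) and Cauchy–Schwarz, the absolute row sums of $\kappa$, and hence of $\Gamma$, are at most $\Lambda$.

For any symmetric kernel $\kappa$ with this row sum bound, set $\mathcal S_\kappa[K]=\sum_{e,f}\kappa_{ef}E_eKE_f$. Bounding the row and column sums of this matrix gives

$$
\|\mathcal S_\kappa[K]\|\le2\Lambda\max_{a,b}|K_{ab}|.\tag{9}
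$$

**Concentration.** We use the matrix Poincaré inequality of Huang and Tropp (2021). Let $T$ be a symmetric $d\times d$ matrix function in one of two settings:

- $T$ is a function of independent Bernoulli variables, and $\|\sum_g(\nabla_gT)^2\|\le\nu^2$ everywhere;
- $T$ is a Lipschitz function of a vector with Poincaré constant $L^2$, and $L^2\|\sum_g(\partial_gT)^2\|\le\nu^2$ almost everywhere in the ambient space.

Then

$$
\mathbb P\big(\|T-\mathbb ET\|>\lambda\nu\big)\le Cd\exp(-\lambda/C).\tag{10}
$$

Their argument in the second setting needs no further assumption on the measure. Mollify $T$, and let $F$ be the difference of two independent copies. For odd $k$ we have $\mathbb EF^k=0$. The Poincaré inequality for the entries of $F^k$ gives $\mathbb E\operatorname{tr}F^{2k}\le2k^2\nu^2\,\mathbb E\operatorname{tr}F^{2k-2}$. Hölder's and Markov's inequalities then give Eq. (10).

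We apply Eq. (10) to independent groups of variables in turn, and to real and imaginary parts separately.

**Spread families.** Call a family $(Z_e)_e$ of symmetric matrices *spread* if

$$
\|Z_e\|\le\Lambda/\sqrt n,\qquad \sum_eZ_e^2\preceq\Lambda^2I .
$$

Suppose that $Z_e=\sum_fJ_{fe}E_f$ with $\|J\|\le\Lambda$. Then the family is spread. Indeed, each of the $n$ coordinates satisfies $\sum_e(Z_eu)_a^2\le\Lambda^2\|u\|^2/n$. Such a family also satisfies

$$
\sum_e|\operatorname{tr}(KZ_e)|^2\le2\Lambda^2\|K\|_F^2/n .\tag{11}
$$

The families $(E_e)$, $(m_er_eE_e)$ and $(\delta_e)$ are of this form. So is

$$
\gamma_f=\sum_em_eB_{fe}\,(r_e+\sigma_fB_{ef})\,E_e ,
$$

because the matrix $(B_{fe}B_{ef})$ has absolute row and column sums at most $L^2$.

**Lemma 6.** *For $k\ge2$ spread families, and Schatten exponents with $\sum_i1/q_i=1$,*

$$
\sum_e\big|\operatorname{tr}(K_1Z_{1,e}\cdots K_kZ_{k,e})\big|\le\Lambda^kn^{1-k/2}\prod_i\|K_i\|_{q_i}.
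$$

*Proof.* Replace the absolute values by arbitrary fixed phases. This gives a multilinear form in the $K_i$. By complex interpolation and cyclicity, it suffices to treat $q_1=1$ with all other exponents infinite. By the singular value decomposition we may take $K_1=uv^*$. The term for $e$ is then at most

$$
\|Z_{1,e}v\|\,\|Z_{k,e}u\|\,(\Lambda/\sqrt n)^{k-2}\prod_{i\ge2}\|K_i\| .
$$

Sum over $e$ by Cauchy–Schwarz. ∎

**Regular functions.** Let $\omega\ge1$. Call a function $\Phi$ of a symmetric matrix *$(\omega,\mathcal N)$-regular* if the following hold at every $H$.

- Its Taylor series converges to it within operator distance $1/\omega$.
- For $k\ge1$, the derivative $\Phi^{(k)}(H)[Z_1,\dots,Z_k]$ is a sum or integral of words $\operatorname{tr}(K_1Z_{\pi(1)}\cdots K_kZ_{\pi(k)})$, with $\pi$ a permutation and the $K_i$ independent of the $Z_i$. The total weight is at most $k!\,\omega^k\mathcal N(H)$. The weight of a word is $\prod_i\|K_i\|_{q_i}$, for some exponents with $\sum_i1/q_i=1$.

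We need two examples.

1. For unit vectors $u,v$, the function $\Phi=u^\top e^{\mathrm isH}v$ is regular with $\omega=1+|s|$ and $\mathcal N=1$. In Duhamel's formula, one $K_i$ has trace norm one and the others are unitary.

2. For $z=x_0+\mathrm i\eta$ with $0<\eta\le1$ and a positive integer $q$, the function $\Phi=1+\operatorname{tr}|H-z|^{-2q}$ is regular with $\omega=2q/\eta$ and $\mathcal N=\Phi$. Its $k$th derivative has $2q(2q+1)\cdots(2q+k-1)\le k!(2q)^k$ words. If $K_i$ contains $a_i$ resolvents, take $q_i=(2q+k)/a_i$. The weight is then $\operatorname{tr}|H-z|^{-2q-k}\le\eta^{-k}\Phi$.

### A.2 Summing by parts twice

**Lemma 7.** *Let $\Phi$ be $(\omega,\mathcal N)$-regular, with $\omega\Lambda\le\sqrt n/2$. Let $H=A+\theta Y$, where $A$ is a fixed symmetric matrix and $0\le\theta\le1$. Then*

$$
\Big|\mathbb E\,\Phi'(H)[Y]-\theta\,\mathbb E\sum_{e,f}\kappa_{ef}\Phi''(H)[E_e,E_f]\Big|\le\frac{C\theta(\omega\Lambda)^3}{\sqrt n}\,\mathbb E\,\mathcal N(H).\tag{12}
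$$

*Moreover, for every mask,*

$$
\sum_e|\nabla_e\Phi(H)|^2\le C(\omega\Lambda)^4\,\mathcal N(H)^2/n .\tag{13}
$$

*Proof.* Put $\rho=\omega\Lambda/\sqrt n\le1/2$. Since $r_e$ does not depend on $M_e$, Eq. (8) gives

$$
\mathbb E\,\Phi'(H)[Y]=\mathbb E\sum_em_er_e\,\nabla_e\big\{\Phi'(H)[E_e]\big\}.
$$

Flipping $M_e$ moves $H$ by $\sigma_e\theta\delta_e$. Expanding at the current $H$,

$$
\nabla_e\big\{\Phi'[E_e]\big\}=\theta\,\Phi''[E_e,\delta_e]+\sum_{k\ge3}\frac{\sigma_e^k\theta^{k-1}}{(k-1)!}\,\Phi^{(k)}[E_e,\delta_e,\dots,\delta_e].
$$

All derivatives are evaluated at the same matrix, so Lemma 6 applies. After summing over $e$, the series contributes at most

$$
\theta\,n\,\mathcal N\sum_{k\ge3}k\rho^k\le C\theta\,n\rho^3\mathcal N .
$$

Insert the formula for $\delta_e$ in the leading term. Its first part gives the diagonal terms in Eq. (12). The remaining part is $\theta$ times

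$$
\sum_{e\ne f}m_e\,\mathbb E\big[\xi_fB_{fe}\,r_e\Phi''[E_e,E_f]\big]
=\sum_{e\ne f}m_em_f\,\mathbb E\big[B_{fe}\,\nabla_f\big(r_e\Phi''[E_e,E_f]\big)\big].
$$

Here we used Eq. (8) again, which is allowed because $B_{fe}$ does not depend on $M_f$. The product rule reads

$$
\nabla_f(r_e\Phi'')=B_{ef}\,\Phi''+(r_e+\sigma_fB_{ef})\,\nabla_f\Phi''.
$$

The first term gives the off-diagonal terms in Eq. (12). The second gives the expectation of

$$
\sum_fm_f\,(\nabla_f\Phi'')[\gamma_f,E_f].
$$

Expand $\nabla_f\Phi''$ at $H$ and apply Lemma 6 to the families $\gamma_f$, $m_fE_f$ and $\delta_f$. The result is at most $n\mathcal N\sum_{k\ge3}k^2\rho^k\le Cn\rho^3\mathcal N$. This proves Eq. (12).

For Eq. (13), write $\nabla_e\Phi=\theta\,\Phi'[\delta_e]+Q_e$. By Eq. (11), the linear terms have sum of squares at most $2\rho^2\mathcal N^2$. Hölder's inequality gives $|Q_e|\le2\rho^2\mathcal N$, and Lemma 6 gives $\sum_e|Q_e|\le2n\rho^2\mathcal N$. Hence $\sum_e|Q_e|^2\le4n\rho^4\mathcal N^2$. ∎

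### A.3 Comparison with a Gaussian matrix

Let $\Gamma'$ be any covariance with absolute row sums at most $\Lambda$. Let $G'$ be a centred Gaussian matrix with this covariance, independent of the mask. Define

$$
H_t=\tilde X+\sqrt t\,Y+\sqrt{1-t}\,\tilde G',\qquad \mathcal D=\mathcal S_\kappa-\mathcal S_{\Gamma'},
$$

and the *defect*

$$
\Delta_t=\Big(\int_{\mathbb R}\big\|\mathcal D[e^{\mathrm isH_t}]\big\|^2\,\frac{ds}{(1+s^2)^3}\Big)^{1/2}.
$$

By Eq. (9), $\Delta_t\le C\Lambda$.

For a regular $\Phi$, the gradient of $\Phi(H_t)$ in the standard Gaussian variables underlying $G'$ has squared norm at most $2\Lambda\omega^2\mathcal N^2/n$. Together with Eqs. (10) and (13), this shows that

$$
u^\top e^{\mathrm isH_t}v\ \text{ has exponential tails about its mean on the scale }\ C\Lambda^2(1+s^2)/\sqrt n .\tag{14}
$$

When $(1+|s|)\Lambda>\sqrt n/2$, this statement is trivial.

**Lemma 8.** *If $\int_0^1\mathbb P(\Delta_t>n^{-1/6})\,dt\le n^{-10}$, then (i) and (ii) of Theorem 1 hold with $G'$ in place of $G$.*

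*Proof.* Lemma 7 and Gaussian integration by parts give

$$
\Big|\frac d{dt}\mathbb E\,\Phi(H_t)\Big|\le\frac12\,\mathbb E\Big|\sum_{e,f}(\kappa-\Gamma')_{ef}\Phi''(H_t)[E_e,E_f]\Big|+\frac{C(\omega\Lambda)^3}{\sqrt n}\,\mathbb E\,\mathcal N(H_t).\tag{15}
$$

*Part (ii).* Take $\Phi=u^\top e^{\mathrm isH}v$ with $|s|\le n^{6c}$. By Duhamel's formula and Cauchy–Schwarz, the sum in Eq. (15) is at most

$$
2|s|\int_{-|s|}^{|s|}\big\|\mathcal D[e^{\mathrm is'H_t}]\big\|\,ds'\le C\omega^5\Delta_t .
$$

Hence $|\mathbb E\Phi(H_1)-\mathbb E\Phi(H_0)|\le Cn^{Cc-1/6}$. By Eq. (14), every fixed moment norm of $\Phi(H_1)-\Phi(H_0)$ obeys a bound of the same order.

Write $\varphi(x)=\int\hat\varphi(s)e^{\mathrm isx}ds$. The Sobolev norm satisfies $\|\varphi\|_{H^1}\le2n^c$, so

$$
\int|\hat\varphi|\le Cn^c,\qquad \int_{|s|>n^{6c}}|\hat\varphi|\le Cn^{-2c}.
$$

Minkowski's and Markov's inequalities give (ii).

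*Part (i).* Put $q=\lceil1/c\rceil$ and $\eta=n^{-2c}$. Let

$$
h(x)=|x-x_0-\mathrm i\eta|^{-2q},\qquad \Phi(H)=1+\operatorname{tr}h(H).
$$

Then $1\le\Phi\le n^6$. Let $(\lambda_a,\psi_a)$ be the eigenpairs of $H_t$. The sum in Eq. (15) equals

$$
\sum_{a,b}\frac{h'(\lambda_a)-h'(\lambda_b)}{\lambda_a-\lambda_b}\ \psi_a^\top\mathcal D[\psi_b\psi_b^\top]\psi_a .
$$

The last factor is symmetric in $a$ and $b$. The sum is therefore

$$
2\sum_ah(\lambda_a)\,\psi_a^\top\mathcal D\big[w_{\lambda_a}(H_t)\big]\psi_a,\qquad
w_x(y)=\frac{h'(x)-h'(y)}{(x-y)\,(h(x)+h(y))}.
$$

We have $|h^{(j)}|\le C\eta^{-j}h$ for $j\le5$. Also, $h(x)$ and $h(y)$ are comparable when $|x-y|\le\eta$. Treating the cases $|x-y|\le\eta$ and $|x-y|>\eta$ separately gives

$$
|w_x^{(j)}(y)|\le\frac{C\eta^{-j-1}}{\eta+|x-y|},\qquad j\le3 .
$$

Thus $\|w_x\|_{H^3}\le C\eta^{-5}$ uniformly in $x$. Fourier inversion and Cauchy–Schwarz give $\|\mathcal D[w_x(H_t)]\|\le C\eta^{-5}\Delta_t$. So the sum in Eq. (15) is at most $C\eta^{-5}\Delta_t\Phi(H_t)$, and

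$$
\Big|\frac d{dt}\log\mathbb E\,\Phi(H_t)\Big|\le n^{-1/7}+n^7\,\mathbb P(\Delta_t>n^{-1/6}).
$$

It follows that $\mathbb E\Phi(H_t)/\mathbb E\Phi(H_0)\to1$ uniformly in $t$ and $x_0$.

By Eq. (13) with $\mathcal N=\Phi$, and the Gaussian gradient bound, Eq. (10) applies to $\log\Phi(H_t)$ with $\nu=Cn^{Cc-1/2}$. Therefore, with overwhelming probability,

$$
\tfrac12\le\Phi(H_t)/\Phi(H_0)\le2 .
$$

On this event, suppose that one of the two matrices has an eigenvalue within $\eta$ of $x_0$. Then the other has an eigenvalue within

$$
\sqrt2\,\eta\,(4n)^{1/(2q)}\le Cn^{-3c/2}
$$

of $x_0$.

With overwhelming probability, $\|\tilde X\|+\|Y\|+\|\tilde G'\|\le2n$. Take a union bound over a grid of $x_0\in[-2n,2n]$ with spacing $\eta$, and a grid of $t$ with spacing $n^{-6}$. We find that the spectra of $H_t$ and $H_0$ are within Hausdorff distance $n^{-c}$ for all $t\in[0,1]$ simultaneously. Eigenvalues are continuous in $t$, so none can cross a point at a greater distance from the spectrum of $H_0$. This proves (i). ∎

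### A.4 Concentration of the kernel

**Lemma 9.** *For every $\Gamma'$ as above and every fixed $k$, uniformly in $t$ and $s$,*

$$
\Big(\mathbb E\big\|(\mathcal S_\kappa-\mathcal S_\Gamma)[e^{\mathrm isH_t}]\big\|^k\Big)^{1/k}\le C_k\,\Lambda^3(1+s^2)\,n^{-1/4}\log n .
$$

*Proof.* By Eqs. (9) and (14), we may replace $e^{\mathrm isH_t}$ by its mean. Let $K$ be the real or imaginary part of that mean. It is a deterministic symmetric matrix with entries at most one in absolute value. Put $T=\mathcal S_\kappa[K]$, so that $\mathbb ET=\mathcal S_\Gamma[K]$. By Eq. (10), it suffices to prove that

$$
\Big\|\sum_g(\nabla_gT)^2\Big\|\le CL^6n^{-1/2}.\tag{16}
$$

The differences of the kernel are

$$
\nabla_g\kappa_{ee}=\frac{m_e}{p_e}\big(2r_eB_{eg}+\sigma_gB_{eg}^2\big),
$$

$$
\nabla_g\kappa_{ef}=m_em_f\big(B_{fe}\nabla_gB_{ef}+B_{ef}\nabla_gB_{fe}+\sigma_g\nabla_gB_{ef}\nabla_gB_{fe}\big).
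$$

Write $\nabla_gT=T_g+T_g'$, where $T_g'$ collects the terms containing $\sigma_g$. Both parts are symmetric, so we may bound their squares separately.

*The linear part.* Fix a unit vector $u$, and put $A^a_{ef}=(E_eKE_fu)_a$. For $f=\{j,l\}$, let $\bar u_f=|u_j|+|u_l|$. Then

$$
\sum_a(A^a_{ef})^2\le2\bar u_f^2/n^2,\qquad \sum_f\bar u_f^2\le2n .
$$

For each $a$, apply (S2) to the off-diagonal terms of $(T_gu)_a$, and (S1) to the diagonal terms. Summing over $a$ gives

$$
\sum_g\|T_gu\|^2\le CL^2\sum_{a,e,f}(B_{ef}^2+B_{fe}^2)(A^a_{ef})^2+CL^6\sum_{a,e}(A^a_{ee})^2\le CL^6/n .
$$

In the last step we used that the rows and columns of $B$ have norm at most $L$.

*The quadratic part.* Let $\pi^g_{ef}=|\nabla_gB_{ef}\nabla_gB_{fe}|$ for $e\ne f$, and $\pi^g_{ee}=LB_{eg}^2$. The entries of $T_g'$ are bounded in absolute value by those of the symmetric matrix

$$
(P_g)_{ab}=\frac1n\sum_{e\ni a,\ f\ni b}\pi^g_{ef}.
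$$

Condition (S2) implies $\|\nabla_gB\|_F\le L$. Hence $\sum_{e,f}\pi^g_{ef}\le2L^3$, and every row sum of $P_g$ is at most $4L^3/n$.

Differences commute, so $\nabla_gB_{fe}=\nabla_eB_{fg}$. By Cauchy–Schwarz,

$$
\sum_{e\ni a}\sum_{f,g}\pi^g_{ef}\le\Big(\sum_g\|\nabla_gB\|_F^2\Big)^{1/2}\Big(\sum_{e\ni a}\|\nabla_eB\|_F^2\Big)^{1/2}+nL^3\le2L^3n^{3/2}.
$$

Every row sum of $\sum_gP_g^2$ is therefore at most

$$
\frac{4L^3}{n}\cdot\frac2n\cdot2L^3n^{3/2}=16L^6n^{-1/2}.
$$

This bounds $\|\sum_g(T_g')^2\|$ and proves Eq. (16). ∎

**Proof of Theorem 1.** Take $\Gamma'=\Gamma$. By Lemma 9 and Minkowski's inequality, every fixed moment norm of $\Delta_t$ is $O(\Lambda^3n^{-1/4}\log n)$, uniformly in $t$. Markov's inequality verifies the hypothesis of Lemma 8. ∎

**Proof of Corollary 2.** By Gaussian concentration, each $s_j(X+G)/\sqrt n$ is within $n^{-1/4}$ of $x_j$ with overwhelming probability. Let $\varphi$ equal one within $2n^{-c}$ of $x_k$, vanish beyond $3n^{-c}$, and be linear in between. By (i), each of $H$ and $H'$ has exactly one eigenvalue in the support of $\varphi$. It is the $k$th, and $\varphi$ equals one there.

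For $u=(0,a)$ and $\varphi$ supported on the positive axis,

$$
2u^\top\varphi(\tilde Z)u=\sum_j\varphi\big(s_j(Z)/\sqrt n\big)\,(a^\top v_j(Z))^2 .\tag{17}
$$

Now apply (ii). ∎

### A.5 When the noise is white

**Proof of Theorem 4.** The entries of $X$ are centred and have exponential tails. Clip them at $L\log^2n$. With overwhelming probability this changes nothing, and it preserves the symmetry and the Poincaré inequality. It changes $\tau^2$ by less than any power of $1/n$, which has a negligible effect on the defect. We may thus enlarge $L$ and assume $|X_e|\le L\le n^c$.

Take $\Gamma'=\tau^2I$, and let $\Gamma=\Gamma(X)$ be given by Eq. (4). Lemma 9 controls $\mathcal S_\kappa-\mathcal S_\Gamma$. It remains to control $\mathcal S_\Gamma-\mathcal S_{\Gamma'}$.

For every mask, $W$ is $CL^2$-Lipschitz in $X$. By Eqs. (10) and (14), the entries of $e^{\mathrm isH_t}$ concentrate about their unconditional means on the scale $C\Lambda^2(1+s^2)/\sqrt n$. By Eq. (9), we may again replace this matrix by the real or imaginary part $K$ of its mean.

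By symmetry, $K=\operatorname{diag}(k_1I_N,k_2I_D)$ with $|k_1|,|k_2|\le1$. Put

$$
T(X)=\mathcal S_{\Gamma(X)}[K]=\mathbb E[YKY\mid X].
$$

The mean of $T$ is also scalar on each block. Its diagonal entries are $k_2D\tau^2/n$ and $k_1N\tau^2/n$. Hence $\mathbb ET=\mathcal S_{\Gamma'}[K]$.

Let $\partial_g$ denote differentiation in $X_g$. Since $\partial_gr_e$ does not depend on $M_e$, Eq. (8) gives

$$
\partial_gT=U_g+U_g^\top,\qquad U_g=m\,\mathbb E\Big[\sum_e(\partial_gr_e)\,E_eK\delta_e\ \Big|\ X\Big].
$$

The matrix $(\partial_gr_e)$ has norm at most $2L$. For a unit vector $u$, Jensen's inequality and the spread property give

$$
\sum_g\|U_gu\|^2\le4L^2\,\mathbb E\Big[\sum_e\|E_eK\delta_eu\|^2\ \Big|\ X\Big]\le4L^2\Lambda^2/n,
$$

$$
\sum_g\|U_g^\top u\|^2\le4L^2\,\mathbb E\Big[\sum_e\|\delta_eKE_eu\|^2\ \Big|\ X\Big]\le4L^2\Lambda^2/n .
$$

By Eq. (10), $T$ concentrates in operator norm on the scale $Cn^{Cc-1/2}\log n$.

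Thus every fixed moment norm of $\Delta_t$, with $X$ averaged as well, is $O(n^{Cc-1/4})$. By Markov's inequality, with overwhelming probability over $X$, the hypothesis of Lemma 8 holds conditionally on $X$. ∎

**Gaussian samples.** Write $X=Z\Sigma_0^{1/2}O^\top$. Here $Z$ is standard Gaussian, $\Sigma_0$ is diagonal and bounded, and $O$ is uniform on $SO(D)$. Project $Z$ onto the operator norm ball of radius $2\sqrt n$. This changes $Z$ with exponentially small probability and has a negligible effect on $\tau$.

The resulting $X$ is $O(1)$-Lipschitz in $Z$ and $O(\sqrt n)$-Lipschitz in $O$. The Poincaré constant of $SO(D)$ is $O(1/D)$, so that of $X$ is $O(1)$. The required symmetries hold, because a change of sign of $\det O$ can be absorbed in a column of $Z$.

**Proof of Corollary 5.** By the preceding paragraph, Theorem 4 applies. The rows of $X+G$ have covariance $(\sigma^2+\tau^2)I+\sigma^2Saa^\top$, whose signal-to-noise ratio tends to $S_{\rm eff}$.

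If $\alpha S_{\rm eff}^2>1$, the top singular value of $(X+G)/\sqrt n$ converges to a point separated from the rest of the spectrum. Its overlap with $a$ converges to $\mathcal R(\alpha,S_{\rm eff})$ (Benaych-Georges and Nadakuditi, 2012). Apply (i), (ii) and Eq. (17), with a fixed window around that point.

If $\alpha S_{\rm eff}^2\le1$, the top singular value converges to the edge of the bulk. The spectral measure in the direction $a$ converges to a law with no atom at that edge (Noiry, 2021). By (i), $s_1(W)/\sqrt n$ converges to the same edge. Take $\varphi\ge0$ equal to one near the edge. Then (ii) and Eq. (17) bound the limiting overlap by the mass of that law in the support of $\varphi$. Shrinking the support completes the proof. ∎

### A.6 Stability of averaged imputers

**Proof of Proposition 3.** Fix $X$ and the mask, and let $y_f^+=([X_f]_b,1)$. All expectations are over $\zeta$, with $\Psi$ and its derivatives evaluated at $y+\zeta$.

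For $w$ on the segment from $0$ to $y_f^+$, let $\rho_f(w)$ be the likelihood ratio of the law of $w+\zeta_f$ to that of $y_f+\zeta_f$. It has mean one and is at most $\Theta=\exp(2b/\varepsilon)$. Ratios for different entries are independent. Put

$$
\phi_e=\rho_e(0),\qquad \beta_f=\rho_f(y_f^+)-\rho_f(0),\qquad \chi_g=\int_0^1\rho_g(ty_g^+)\,dt .
$$

Let $J_{eg}$ be the derivative of $\Psi_e$ in $y_g$ along $y_g^+$. It exists almost surely, and $\|J\|\le2b\ell$. For distinct $e,f,g$,

$$
\nabla_g\hat X_e=\mathbb E[\phi_eJ_{eg}\chi_g],\qquad
\nabla_g\nabla_f\hat X_e=\mathbb E[\phi_e\beta_fJ_{eg}\chi_g].
$$

The differences vanish when two indices coincide. Removing the diagonal of a matrix at most doubles its norm, so $\|B\|\le4b\ell\Theta^2$. This proves (S1). The same argument, applied to the derivatives in the observed values, proves the Lipschitz bound in $X$.

For (S2), take an array $A$, which we may assume has zero diagonal, and a vector $h$. We must bound

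$$
\sum_{e,f,g\ \text{distinct}}A_{ef}\,h_g\,\mathbb E[\phi_e\beta_fJ_{eg}\chi_g].
$$

The $\beta_f$ are independent and centred, so $\mathbb E\|A\beta\|^2\le\Theta^2\|A\|_F^2$. If $g$ is unrestricted, the sum is

$$
\mathbb E\,\big\langle\phi\circ A\beta,\ J(\chi\circ h)\big\rangle ,
$$

which is at most $2b\ell\Theta^3\|A\|_F\|h\|$ in absolute value. The terms with $g=e$ obey the same bound, with $J$ replaced by its diagonal. By Cauchy–Schwarz, the terms with $g=f$ contribute at most

$$
\Theta^3\|A\|_F\ \mathbb E\Big(\sum_fh_f^2\sum_eJ_{ef}^2\Big)^{1/2}\le2b\ell\Theta^3\|A\|_F\|h\| .
$$

So (S2) holds with constant $6b\ell\Theta^3$. Condition (S0) is immediate.

Finally, $y^{(e)}=y$ on the missing entries, and

$$
\|\mathbb E\Psi(y+\zeta)-\Psi(y)\|_F\le\ell\,(\mathbb E\|\zeta\|^2)^{1/2}=2\varepsilon\ell\sqrt{ND}. \qquad ∎
$$
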